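\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dx}{d_{\mathcal{X}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathsf{h}}
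\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Reg}{\textsc{Regret}_T}
\newcommand{\one}{\mathbf{1}}

\title{Channel Capacity Determines the Cost of Feature Learning\\ in Online Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic control of a nonlinear system whose next state is a linear function of a feature vector plus Gaussian noise. When the feature map is known, \citet{kakade2020} bound the regret by a polynomial in an information gain. They leave open the problem of learning the features. We determine the price of doing so. Suppose the feature map is one of $M$ candidates and the number of controls is fixed. Let $\Cp$ be the Shannon capacity of the Gaussian channel whose inputs are the possible mean next states. For large $M$ and $T$, the minimax regret over $T$ episodes is
\[
\exp\big(\Cp/2\pm\widetilde O(\sqrt{\Cp})\big)\sqrt{T\log M},
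\]
up to factors polynomial in the horizon, the dimensions and $\log T$. The lower bound holds for every weight matrix and every compact convex set of feature values, even with two controls and known weights. The upper bound is attained without knowing $\Cp$. It rests on a structural result: every system with Gaussian noise and $A$ controls has coverability at most $\exp((\sqrt{\Cp}+\sqrt{\log A})^2)$, in any dimension and at any horizon.
\end{abstract}

\section{Introduction}

The kernelized nonlinear regulator (KNR) models a nonlinear system as a linear function of features, perturbed by Gaussian noise \citep{mania2020,kakade2020}. If the features are known, the LC\textsuperscript{3} algorithm of \citet{kakade2020} has $\sqrt T$ regret. Its bound is polynomial in the dimensions and only logarithmic in the signal-to-noise ratio.

In practice the features have to be chosen, and the choice matters. In the manipulation experiment of \citet{kakade2020}, features built from simulators solve a task on which random Fourier features make no progress. Their paper ends by proposing that the features be learned. There has since been reason for optimism. In low-rank MDPs with finitely many actions, learning the features from a class of $M$ candidates costs only $\log M$ and polynomial factors \citep{agarwal2020,uehara2022}. Moreover, Gaussian noise gives the KNR a similar linear structure, though in infinite dimension \citep{ren2022}.

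We show that the KNR guarantee does not extend in this way, and we find the quantity that measures the loss.

\paragraph{The Online Nonlinear Control Problem with Unknown Features.}
An episode starts at a fixed state $x_0\in\R^{\dx}$ and evolves for $h=0,\dots,H-1$ as
\[
x_{h+1}=f^\star(x_h,u_h)+\sigma Z_h,\qquad f^\star=W^\star\phi^\star .
\]
The $Z_h$ are independent standard Gaussian vectors, and $u_h$ lies in a set $\calU$ of $A\ge2$ controls. The learner knows $\sigma$ and a class $\Phi$ of at most $M$ maps $\R^{\dx}\times\calU\to\R^{d_\phi}$ that contains $\phi^\star$. It also knows bounds $\|\phi(x,u)\|_2\le B$ for $\phi\in\Phi$ and $\|W^\star\|_2\le R$. As in the original model, the features need not be continuous.

A policy maps a state and a time step to a control. In episode $t$ the learner sees a cost function $c^t$ with values in $[0,1]$, runs a policy $\pi^t$ from a class $\Pi$, and observes the trajectory. Write $J^\pi(c,f)$ for the expected total cost of $\pi$ under mean dynamics $f$. The regret is
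\[
\Reg=\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}c^t(x_h^t,u_h^t)-\sum_{t=0}^{T-1}\min_{\pi\in\Pi}J^\pi(c^t,f^\star).
\]
The minimax regret $\mathfrak R_T$ is the worst-case expected regret of the best algorithm, for the hardest $\Phi$ and $\Pi$. Some restriction on $\calU$ is needed for a $\log M$ bound, since with $M$ controls the problem contains an $M$-armed bandit.

\paragraph{Our Contributions.}
Let $d=\min\{d_\phi,\dx\}$ and
\begin{equation}\label{eq:gamma}
\gamma=d\log\Big(1+\frac{B^2R^2}{d\sigma^2}\Big).
\end{equation}
This is the finite dimensional bound on the information gain used by \citet{kakade2020}, evaluated at a single observation. With known features, their regret bound is polynomial in $\gamma$ and the other parameters. With unknown features, the same quantity moves to the exponent.

\begin{theorem}[Informal statement; norm-bounded features and weights]
For large enough $H$, $M$ and $T$, and up to factors polynomial in $A$, $H$, $d_\phi$, $\dx$ and $\log T$,
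\[
\mathfrak R_T=e^{(1+o(1))\gamma/4}\sqrt{T\log M}
\]
as $\gamma\to\infty$ with $\log A=o(\gamma)$.
\end{theorem}

Corollary~\ref{cor:main} is the precise version. It is a special case of the following results.
\begin{itemize}
\item (\emph{The exponent for every geometry}) For any weight matrix and any compact convex set of feature values, the squared regret scales as $e^{\Cp}T\log M$, where $\Cp$ is a Shannon capacity. For fixed $A$, the exponents in our two bounds differ by $O(\sqrt{\Cp\log\Cp})$, with no dependence on dimension or radius.
\item (\emph{Hardness with known weights}) The lower bound uses two controls and one fixed cost, and it holds when $W^\star$ is revealed. The regret stays linear for $e^{(1-o(1))\Cp}$ episodes, although the unknown feature map can be named with $O(\Cp)$ bits.
\item (\emph{Adaptivity}) The upper bound depends only on the capacity of the true system, which the algorithm is not told.
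\item (\emph{Capacity bounds coverability}) We bound the coverability of any system with Gaussian noise in terms of $\Cp$ and $A$ alone. The exponent of this bound is exact for every ratio of $\log A$ to $\Cp$.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms. Logarithms are natural and all maps are Borel. The vector $Z$ is standard Gaussian, $\calN_\theta$ is the law of $\theta+Z$, and $p_\theta$ is its density.

\section{Related Work}

The KNR was introduced by \citet{mania2020} and its regret was analyzed by \citet{kakade2020}. Later work includes task-directed exploration \citep{wagenmaker2023} and posterior sampling on unbounded state spaces \citep{flynn2026}. These works take the features or the kernel as given.

The closest work on unknown features is by \citet{ren2022}. They study the same Gaussian model with a general class of bounded mean functions, and bound the Bayesian regret in terms of the eluder dimension of the class. That dimension can grow linearly with $M$. \citet{song2024} learn representations of Lipschitz latent dynamics, at rates that degrade with the latent dimension.

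\citet{xie2023} showed that bounded \emph{coverability} permits efficient online learning, and \citet{amortila2024a} gave model-based guarantees under such conditions. Given a coverability bound, our regret analysis is standard: it combines optimistic maximum likelihood \citep{liu2023,wang2024} with the potential argument of \citet{xie2023}. The new step is the coverability bound. The direct route is to dominate all one-step transition laws by a single measure, as in the pushforward coverability of \citet{amortila2024a}. Here this gives the integral $\int\sup_\theta p_\theta$ studied by \citet{mourtada2023}, which can be arbitrarily large while $\Cp$ stays bounded (Section~\ref{sec:techniques}).

Hiding a reward at a leaf of a binary tree is a classical way to prove lower bounds \citep{krishnamurthy2016,amortila2024b}. Placing such a tree on well separated states already suggests some exponential dependence. To reach the right exponent we place it on a code of nearly maximal size, using the greedy construction of \citet{feinstein1954}. Our testing argument is the second moment method \citep{ingster2003}.

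Two further tools are borrowed. Lemma~\ref{lem:density} is a consequence of a Gaussian convexity inequality of \citet{chen2023}, and we include a short proof from the formula of \citet{boue1998}. Lemma~\ref{lem:compose} adapts the composition theorem for $p$-summing operators \citep{pietsch1967} to controlled Markov kernels. Channel capacity has been proposed as an intrinsic objective for agents \citep{klyubin2005}. We are not aware of earlier work that identifies it as the exponent of minimax regret or of coverability.

\section{Main Results}

\subsection{The Capacity of a System}

One step of the dynamics is one use of a Gaussian channel. Its input is the mean next state and its output is the next state. For a compact set $\Theta\subset\R^{\dx}$, the Shannon capacity is the largest mutual information
\[
\Cp(\Theta):=\max_{\nu}\ I(\theta;\theta+Z),
\]
where $\theta\sim\nu$ is independent of $Z$ and $\nu$ ranges over distributions on $\Theta$. We say that a system has capacity at most $\Cp$ if $f^\star/\sigma$ takes its values in a compact set $\Theta$ with $\Cp(\Theta)\le\Cp$. Our bounds are stated in terms of
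\[
N_-:=\exp\big(\Cp-5\sqrt{\Cp\log\Cp}\big),\qquad
N_+:=\exp\Big(\big(\sqrt{\Cp}+\sqrt{\log A}\big)^2\Big).
\]

\subsection{The Lower Bound}

\begin{theorem}[Feature learning lower bound]\label{thm:lower}
There is an absolute constant $C_0$ for which the following holds. Let $\calK\subset\R^{d_\phi}$ be compact and convex, let $W^\star$ be any matrix, and suppose that $\Cp:=\Cp(W^\star\calK/\sigma)\ge C_0$. Let $A\ge2$, $H\ge3\Cp$, $M\ge e^{\Cp}$ and $T\ge1$, and let $\Pi$ be the class of all policies.

Then there are a class $\Phi$ of at most $M$ maps into $\calK$ and a cost $c^t=c$ with values in $[0,1]$ such that every algorithm, even one that knows $W^\star$, has
\[
\max_{\phi^\star\in\Phi}\Exp[\Reg]\ \ge\ \min\Big\{\frac{HT}{700\,\Cp},\ \sqrt{N_-HT}\Big\}.
\]
If $HT\ge e^{\Cp}\log^2M$, then moreover
\[
\max_{\phi^\star\in\Phi}\Exp[\Reg]\ \ge\ \sqrt{N_-HT\log M}.
\]
\end{theorem}

\begin{remark}[An exponentially long linear phase]
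Take $M=\lceil e^{\Cp}\rceil$. The first bound shows that the regret is at least $T/240$ whenever $T\le N_-$. Hence no algorithm has regret $\mathrm{poly}(d_\phi,\dx,A,H,\gamma,\log M)\cdot T^{1-\alpha}$ for a fixed $\alpha>0$. This separates the KNR from the low-rank MDP.
\end{remark}

\subsection{A Matching Upper Bound}

Let $\mathcal W$ be a smallest net of $\{W:\|W\|_2\le R\}$ at spectral distance $\sigma/(B\sqrt{HT})$. Put $\calF=\{W\phi:W\in\mathcal W,\ \phi\in\Phi\}$. By the volumetric bound on nets,
\begin{equation}\label{eq:beta}
\beta:=\log(T|\calF|)\le\log(MT)+d_\phi\dx\log\big(1+2BR\sqrt{HT}/\sigma\big).
\end{equation}
If $W^\star$ is known, we take $\mathcal W=\{W^\star\}$, and then $\beta\le\log(MT)$. Define the least squares loss
\[
L^t(f)=\frac1{2\sigma^2}\sum_{\tau<t}\sum_{h=0}^{H-1}\|x^\tau_{h+1}-f(x_h^\tau,u_h^\tau)\|_2^2 .
\]
Algorithm~\ref{alg:main} is LC\textsuperscript{3} with its ellipsoid replaced by a sublevel set of $L^t$.

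\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Policy class $\Pi$; model class $\calF$; parameter $\beta$ from \eqref{eq:beta}.
\For{$t=0,\dots,T-1$}
\State Set $\calF^t=\{f\in\calF:L^t(f)\le\min_{f'\in\calF}L^t(f')+4\beta\}$.
\State Choose $(\pi^t,f^t)$ minimizing $J^\pi(c^t,f)$ over $\Pi\times\calF^t$.\label{line:plan}
\State Run $\pi^t$ and record the trajectory.
\EndFor
\end{algorithmic}
\caption{Optimistic least squares over features and weights}
\label{alg:main}
\end{algorithm}

\begin{asm}[Planning oracle]\label{asm:oracle}
The minimum in Line~\ref{line:plan} is attained, and an oracle returns a minimizer.
\end{asm}

\begin{theorem}[Feature learning upper bound]\label{thm:upper}
Suppose that Assumption~\ref{asm:oracle} holds and that the true system has capacity at most $\Cp$. For $T\ge3$, Algorithm~\ref{alg:main} satisfies
\[
\Exp[\Reg]\le12H^2\sqrt{N_+\,\beta\,T\log T}.
\]
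\end{theorem}

The theorem places no capacity condition on the incorrect candidates. For norm-bounded features and weights, the two theorems give the following.

\begin{corollary}[Minimax regret]\label{cor:main}
Let $\gamma\to\infty$, with $\gamma$ as in \eqref{eq:gamma}. Suppose that $H\ge2\gamma$, $M\ge e^{\gamma/2}$ and $T\ge e^{\gamma/2}\log^2M$. Suppose also that each of $A$, $H$, $d_\phi$, $\dx$ and $\log T$ is $e^{o(\gamma)}$. Then
\[
\mathfrak R_T=\Big(1+\frac{B^2R^2}{d\sigma^2}\Big)^{(1+o(1))d/4}\sqrt{T\log M}.
\]
\end{corollary}

\begin{proof}
Let $\rho=BR/\sigma$. The range of $f^\star/\sigma$ lies in a $d$-dimensional ball of radius $\rho$. This ball has capacity at most $\gamma/2$ and at least $(1-o(1))\gamma/2$, by Proposition~\ref{prop:ball}. Since $\log(1+\rho^2)\le\gamma$, we have $\beta\le e^{o(\gamma)}\log M$, and Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\calK$ the ball of radius $B$ and with all $d$ singular values of $W^\star$ equal to $R$.
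\end{proof}

\begin{remark}[Dependence on the noise level]
With known features, the regret bound is logarithmic in $\rho$. With unknown features, the factor in front of $\sqrt{T\log M}$ is $\rho^{d/2+o(1)}$ when $d$ is fixed, and $e^{(1+o(1))\rho^2/4}$ when $d\gg\rho^2$.
\end{remark}

\subsection{Proof Techniques}\label{sec:techniques}

Both bounds use one concentration inequality, which involves neither the dimension nor the radius of $\Theta$.

\begin{lemma}[Information density]\label{lem:density}
Let $\nu$ be a compactly supported distribution, and let $Q=\int\calN_{\theta'}\,\nu(d\theta')$ have density $q$. For every $\theta$ and every $s\ge-1$,
\[
\log\Exp_{y\sim\calN_\theta}\Big[\Big(\frac{p_\theta(y)}{q(y)}\Big)^{s}\Big]\le s(1+s)\,\KL(\calN_\theta\|Q).
\]
\end{lemma}

Negative values of $s$ show that $\Theta$ contains about $e^{\Cp}$ means that can be told apart through the noise. The hard features decode the current state and send the codeword of a child in a binary tree. One leaf carries a small hidden advantage. For large $T$ this advantage is far smaller than the probability of a decoding error. We therefore construct a cost under which all policies are exactly tied when the advantage is absent.

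Positive values of $s$ give the upper bound. Let $P_h^\pi$ be the law of $(x_h,u_h)$ under $\pi$. The coverability of a system \citep{xie2023} is
\[
\Cover(f^\star):=\max_{0\le h<H}\ \inf\big\{\mu(\R^{\dx}\times\calU):\ P_h^\pi\le\mu\text{ for all policies }\pi\big\},
\]
where $\mu$ ranges over measures. Define
\begin{equation}\label{eq:psi}
\Psi(\Cp,a):=\inf\Big\{\sum_{j\ge0}s_j\Big(\frac{\Cp}{1-s_j}+(j+1)a\Big):\ s_j>0,\ \sum_{j\ge0}s_j=1\Big\}.
\end{equation}

\begin{theorem}[Capacity bounds coverability]\label{thm:cover}
\leavevmode
\begin{enumerate}
\item[(a)] Every system with $A$ controls and capacity at most $\Cp$ satisfies
\[
\log\Cover(f^\star)\le\Psi(\Cp,\log A)\le\big(\sqrt{\Cp}+\sqrt{\log A}\big)^2 .
\]
\item[(b)] Fix $\kappa>0$, and let $A\to\infty$ with $\Cp=\kappa\log A$. There are systems with $A$ controls, capacity at most $\Cp$, and horizon depending only on $\kappa$, for which
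\[
\log\Cover(f^\star)=(1-o(1))\,\Psi(\Cp,\log A).
\]
\end{enumerate}
\end{theorem}

Part (a) cannot be proved by dominating all the one-step laws. For a ball of radius $\rho$, Jensen's inequality gives $\int\sup_\theta p_\theta\ge\exp(\rho\,\Exp\|Z\|_2-\rho^2/2)$. This diverges with the dimension, whereas $\Cp\le\rho^2/2$.

We instead use many transitions, each for a small gain. Suppose that the expectation of every $g\ge0$, under every policy, is bounded by a multiple of an $L^{1/r}$ norm of $g$. Coverability is the case $r=1$. We show that one transition raises $r$ by $s$, at the price of a factor $e^{\Cp s/(1-s)}$. When the increments are small and sum to one, these factors multiply to about $e^{\Cp}$. Each transition used also gives the policy one more choice of control, and \eqref{eq:psi} balances the two effects.

\section{Examples}

\subsection{Euclidean Balls}

The following estimate is classical in substance. We record a version that is uniform in the dimension.

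\begin{proposition}\label{prop:ball}
Let $\Theta$ be a $d$-dimensional ball of radius $\rho$, and let $\gamma=d\log(1+\rho^2/d)\ge2$. Then $\gamma/2-O(\log\gamma)\le\Cp(\Theta)\le\gamma/2$.
\end{proposition}

\begin{proof}
We may work in $\R^d$, since the noise in the other directions is irrelevant. The upper bound holds because the Gaussian maximizes entropy for a given second moment. With a uniform input, the entropy power inequality gives
\[
\Cp(\Theta)\ge\frac d2\log\Big(1+\frac{\omega\rho^2}{d}\Big),\qquad \omega=\frac{d}{2e}\,\Gamma(1+d/2)^{-2/d}.
\]
By Stirling's formula, $0\le\log(1/\omega)=O(\log(2d)/d)$. Now $\log(1+\omega y)$ is at least $\log(1+y)-\log(1/\omega)$ and also at least $\omega\log(1+y)$. Hence the gap to $\gamma/2$ is at most $\frac12\min\{d,\gamma\}\log(1/\omega)=O(\log\gamma)$.
\end{proof}

\subsection{Boxes}

Let $\calK=[-1,1]^d$ and $W^\star=r\sigma I$. Capacity is additive over coordinates, so $\Cp=d\cdot\Cp([-r,r])$, and $\Cp([-r,r])>0$ for every $r>0$. Feature learning is therefore exponentially hard in $d$, even when each coordinate of the mean is a small fixed fraction of the noise level.

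\subsection{One-Hot and $\ell_1$-Bounded Features}

For one-hot features, as in the maze experiment of \citet{kakade2020}, the mean takes at most $d_\phi$ values. So $\Cp\le\log d_\phi$, and the bound of Theorem~\ref{thm:upper} is polynomial.

Now suppose only that $\|\phi\|_1\le B$, and let $\rho=BR/\sigma$. Then $\Theta$ is the convex hull of $2d_\phi$ points of norm at most $\rho$. By Maurey's sampling argument, each point of $\Theta$ is within $\rho/\sqrt k$ of an average of $k$ of them. Using \eqref{eq:net} below and optimizing over $k$ gives
\[
\Cp\le\rho\sqrt{2\log(2d_\phi)}+\log(2d_\phi).
\]
For $W^\star=RI$ and $\rho^2=d$, the exponent is thus $O(\sqrt{d\log d})$ for the $\ell_1$ ball and linear in $d$ for the Euclidean ball. The two sets have the same dimension and radius. They also have the same maximum of $\log\det(I+\Exp_\nu[\theta\theta^\top])$, namely $\gamma$. None of these three quantities can replace the capacity.

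\section{Discussion}

The cost of not knowing the features of a KNR is governed by the number of messages that can pass through one step of its noise. Our bounds agree on this exponent. They leave the following questions open.

\paragraph{The horizon:} The lower bound scales as $\sqrt H$ and the upper bound as $H^2$. This gap does not affect the exponent when $\log H=o(\Cp)$, and we have not tried to close it.

\paragraph{Exponentially many controls:} When $\log A$ is comparable to $\Cp$, Theorem~\ref{thm:cover} gives the exact worst-case coverability exponent. We do not know the regret exponent in that regime.

\paragraph{Unbounded costs and features:} The analysis of \citet{kakade2020} needs only a second moment bound on the total cost. Our lower bound applies to that setting, but our upper bound requires bounded costs and features.

\paragraph{Regular features:} The hard features are piecewise constant. It would be useful to know how the exponent changes under a Lipschitz constraint.

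\clearpage
\appendix

\section{Additional Notation}

We rescale the state so that $\sigma=1$. We write $z_h=(x_h,u_h)$, and $\mu[g]=\int g\,d\mu$ for a measure $\mu$. The Hellinger distance is defined by $\Hel^2(P,P')=1-\int\sqrt{dP\,dP'}$. It is a metric, it does not increase under marginalization, and $\TV\le\sqrt2\,\Hel$.

We use the standard saddle point description of capacity \citep{kemperman1974,polyanskiy2025}. For compact $\Theta$, the maximum defining $\Cp(\Theta)$ is attained by some $\nu^\star$. The output law $Q=\int\calN_\theta\,\nu^\star(d\theta)$, with density $q$, satisfies
\begin{equation}\label{eq:kkt}
\KL(\calN_\theta\|Q)\le\Cp(\Theta)\ \text{ for all }\theta\in\Theta,\quad\text{with equality for $\nu^\star$-almost every }\theta .
\end{equation}
In Appendices~\ref{app:lower} and~\ref{app:upper}, $Q$ denotes this law. In addition, $\Cp(\Theta)\le\sup_{\theta\in\Theta}\KL(\calN_\theta\|Q')$ for every distribution $Q'$. Taking $Q'$ to be a uniform mixture of Gaussians shows that
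\begin{equation}\label{eq:net}
\Cp(\Theta)\le\log n+r^2/2\quad\text{if $n$ balls of radius $r$ cover }\Theta .
\end{equation}

\section{Lower Bound Analysis}\label{app:lower}

Let $\Theta=W^\star\calK$ and $\Cp=\Cp(\Theta)$. Throughout this section $\Cp$ exceeds a sufficiently large absolute constant. We take $\calU=\{-1,+1\}$, and any further controls duplicate these two. Each mean function below takes finitely many values, all in $\Theta$. Choosing a preimage in $\calK$ for each value turns it into a feature map.

\subsection{The Hard Instances}

The nodes of the binary tree of depth $K$ are the strings over $\{-1,+1\}$ of length at most $K$. The root is denoted by $o$, and the children of $v$ are $vu$ for $u\in\calU$. Put $\eta=e^2\Cp^{-2}$.

\begin{lemma}[A tree of codewords]\label{lem:cells}
There is an integer $K\ge40$ such that $N=2^K$ satisfies
\begin{equation}\label{eq:N}
\Cp-4.5\sqrt{\Cp\log\Cp}\le\log N\le\Cp-1,
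\end{equation}
and such that the following holds. There are a partition $\{S_v\}$ of $\R^{\dx}$ and points $\theta_v\in\Theta$, both indexed by the tree of depth $K$, and a unit vector $\xi$, for which:
\begin{enumerate}
\item[(i)] $x_0\in S_o$, and $\calN_{\theta_v}(S_v)\ge1-\eta$ for every node $v$;
\item[(ii)] $\theta_o+t\xi\in\Theta$ and $\calN_{\theta_o+t\xi}(S_o)\ge1-\eta$ for every $t\in[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\Cp^{-4}$, $s=\sqrt{\log(2/\delta)/\Cp}\le1$ and $\tau=(1-2s)\Cp$. The set $E_\theta=\{y:p_\theta(y)\ge e^\tau q(y)\}$ has $Q(E_\theta)\le e^{-\tau}$. Call $\theta\in\Theta$ \emph{tight} if equality holds in \eqref{eq:kkt}. For tight $\theta$, Markov's inequality and Lemma~\ref{lem:density} with exponent $-s$ give
\[
\calN_\theta(E_\theta^c)\le e^{s\tau-s(1-s)\Cp}=e^{-s^2\Cp}=\delta/2 .
\]

We choose points and cells greedily. Suppose that at most $\delta e^\tau/2$ disjoint cells have been chosen, each of $Q$-measure at most $e^{-\tau}$. Their union $U$ has $\int\calN_\theta(U)\,\nu^\star(d\theta)=Q(U)\le\delta/2$. So some tight $\theta$ has $\calN_\theta(U)\le\delta/2$. Add this point with the cell $E_\theta\setminus U$, which has $\calN_\theta$-measure at least $1-\delta$. The process yields more than $\delta e^\tau/2$ cells.

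Let $K$ be the largest integer with $2^{K+1}\le\delta e^\tau/2$. Then $\log N=\Cp-(4+o(1))\sqrt{\Cp\log\Cp}$, which gives \eqref{eq:N} and $K\ge40$. Assign one point and its cell to each node. Move $x_0$ and all unassigned states into $S_o$.

It remains to adjust the root's point, which we call $\theta$ for now. By \eqref{eq:net}, some point of $\Theta$ is at distance at least $\sqrt{2\Cp}\ge2$ from $\theta$. Let $\xi$ be the unit vector toward it. For $r\in[0,2]$, convexity gives $\theta+r\xi\in\Theta$. Since $\int p_{\theta+r\xi}^2/p_\theta=e^{r^2}$, the Cauchy--Schwarz inequality gives
\[
\calN_{\theta+r\xi}(S_o^c)\le\sqrt{e^{r^2}\delta}\le\eta .
\]
Set $\theta_o=\theta+\xi$. As $\delta\le\eta$, both claims follow.
\end{proof}

\begin{lemma}[A cost that ties all policies]\label{lem:cost}
There is a function $c:\R^{\dx}\to[0,1]$ such that $\bar c(\theta):=\Exp[c(\theta+Z)]$ satisfies
\[
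\bar c(\theta_v)=\tfrac12\ \text{ for every node }v,\qquad
\frac{d}{dt}\,\bar c(\theta_o+t\xi)\le-\tfrac1{15}\ \text{ for }|t|\le1 .
\]
\end{lemma}

\begin{proof}
Let $g_0(x)=\mathrm{sign}\langle x-\theta_o,\xi\rangle$. The stochastic matrix $\Gamma_{vv'}=\calN_{\theta_v}(S_{v'})$ has $\|\Gamma-I\|_{\infty\to\infty}\le2\eta\le1/2$. Hence the system $(\Gamma a)_v=\calN_{\theta_v}[g_0]$ has a solution with $\|a\|_\infty\le2$. Put
\[
g_1=\sum_va_v\one_{S_v},\qquad c=\frac12-\frac{g_0-g_1}{6}.
\]
Then $c$ takes values in $[0,1]$, and $\bar c(\theta_v)=1/2$ for all $v$.

For $|t|\le1$, the derivative of $\calN_{\theta_o+t\xi}[g_0]$ is $\sqrt{2/\pi}\,e^{-t^2/2}\ge0.48$. The derivative of $\calN_{\theta_o+t\xi}[g_1]$ equals
\[
\Exp\big[(g_1(\theta_o+t\xi+Z)-a_o)\langle Z,\xi\rangle\big].
\]
By Lemma~\ref{lem:cells}(ii) and Cauchy--Schwarz, this is at most $4\sqrt\eta\le0.08$ in absolute value. The derivative of $\bar c$ is therefore at most $-0.4/6=-1/15$.
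\end{proof}

The reference dynamics $f_0$ walk down the tree and then return to the root. For $x\in S_v$, let $f_0(x,u)=\theta_{vu}$ if $v$ is an internal node, and $f_0(x,u)=\theta_o$ if $v$ is a leaf. Set
\begin{equation}\label{eq:params}
G=\Big\lfloor\frac MN\Big\rfloor,\qquad m=\frac{5(64K)^2HT}{N},\qquad
\epsilon=\min\Big\{1,\ m^{-1/4},\ \sqrt{\frac{1+\log G}{m}}\Big\}.
\end{equation}

Let $\mathcal T$ be the finite set consisting of all the $\theta_v$ and the two points $\theta_o\pm2\epsilon\xi$. By Lyapunov's convexity theorem, any measurable set can be halved simultaneously for finitely many atomless finite measures. So each leaf cell can be split into $2^G$ pieces that have equal $\calN_\theta$-measure for every $\theta\in\mathcal T$. Label the pieces by $\{-1,+1\}^G$, and let $\psi_k(x)$ be the $k$th coordinate of the label of $x$. Then
\begin{equation}\label{eq:orth}
\int_{S_j}\psi_k\psi_l\,d\calN_\theta=0\qquad\text{for every leaf $j$, all $k\ne l$, and all }\theta\in\mathcal T .
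\end{equation}
The hard class consists of the $NG\le M$ functions
\[
f_{j,k}(x,u)=f_0(x,u)+\epsilon\,u\,\psi_k(x)\one\{x\in S_j\}\,\xi ,
\]
where $j$ is a leaf and $1\le k\le G$. Their values lie in $\Theta$ by Lemma~\ref{lem:cells}(ii). The cost is the function $c$ of Lemma~\ref{lem:cost}.

\subsection{Regret Analysis (and proof of Theorem~\ref{thm:lower})}

Fix an algorithm, which may be randomized. Let $\Prob_0$ and $\Prob_{j,k}$ be the laws of the whole interaction under $f_0$ and $f_{j,k}$. Let $V_j$ be the number of pairs $(t,h)$ with $h<H$ and $x_h^t\in S_j$.

\begin{lemma}[The special leaf is rarely visited]\label{lem:visits}
We have
\[
\frac1{NG}\sum_{j,k}\Exp_{j,k}[V_j]\le\frac{HT}{32K}.
\]
\end{lemma}

\begin{proof}
Fix $j$ and let $n=\lfloor m\rfloor$. Let $\Prob'_k$ be the law of the interaction when $f_{j,k}$ is used at the first $n$ visits to $S_j$, and $f_0$ is used at all other steps. This process agrees with the one under $\Prob_{j,k}$ up to and including the $(n+1)$st arrival in $S_j$. Hence $\Prob_{j,k}(V_j>m)=\Prob'_k(V_j>m)$.

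Let $(y_i,b_i,y_i')$ be the state, control and next state at the $i$th visit. In the sums and products below, $i$ runs from $1$ to $\min\{n,V_j\}$. The likelihood ratio is
\[
\ell_k:=\frac{d\Prob'_k}{d\Prob_0}=\prod_i\exp\Big(\epsilon\,b_i\psi_k(y_i)\langle y_i'-\theta_o,\xi\rangle-\frac{\epsilon^2}2\Big).
\]
Define $\Prob'_{kl}$ in the same way as $\Prob_k'$, with $\psi_k+\psi_l$ in place of $\psi_k$. Since $(\psi_k+\psi_l)^2/2=1+\psi_k\psi_l$,
\[
\Exp_0[\ell_k\ell_l]=\Exp'_{kl}\Big[\exp\Big(\epsilon^2\sum_i\psi_k(y_i)\psi_l(y_i)\Big)\Big].
\]
For $k=l$, this is at most $e^{m\epsilon^2}\le eG$.

For $k\ne l$, we use the identity $e^{\epsilon^2w}=\cosh(\epsilon^2)(1+w\tanh(\epsilon^2))$ for $w=\pm1$. It gives
\[
\Exp_0[\ell_k\ell_l]\le\cosh(\epsilon^2)^n\ \Exp'_{kl}\Big[\prod_i\big(1+\tanh(\epsilon^2)\psi_k(y_i)\psi_l(y_i)\big)\Big].
\]
Under $\Prob'_{kl}$, each state is either $x_0\notin S_j$ or has conditional law $\calN_\theta$ given the past, for some $\theta\in\mathcal T$. By \eqref{eq:orth}, the running product is a martingale, so its mean is one. Thus $\Exp_0[\ell_k\ell_l]\le e^{m\epsilon^4/2}\le\sqrt e$.

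The average of the $\ell_k$ therefore has second moment at most $e+\sqrt e\le5$. By Cauchy--Schwarz,
\[
\frac1G\sum_k\Prob_{j,k}(V_j>m)\le\sqrt{5\,\Prob_0(V_j>m)} .
\]
At most $HT/m$ leaves can have $V_j>m$. Averaging over $j$ and applying Jensen's inequality,
\[
\frac1{NG}\sum_{j,k}\Prob_{j,k}(V_j>m)\le\sqrt{\frac{5HT}{Nm}}=\frac1{64K}.
\]
Finally, $V_j\le m+HT\,\one\{V_j>m\}$. Also $m\le HT/(64K)$, because $2^K\ge5(64K)^3$ for $K\ge40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=\frac12-\bar c(\theta_o+\epsilon\xi)$. By Lemma~\ref{lem:cost}, $\Delta\ge\epsilon/15$ and $\bar c(\theta_o-\epsilon\xi)\ge\frac12$. Under $f_{j,k}$, the expected cost of an episode is
\[
c(x_0)+\sum_{h=0}^{H-2}\Exp\big[\bar c(f_{j,k}(x_h,u_h))\big].
\]
The quantity inside the expectation equals $\frac12$ when $x_h\notin S_j$. When $x_h\in S_j$, it equals $\frac12-\Delta$ if $u_h=\psi_k(x_h)$, and it is at least $\frac12$ otherwise.

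Consider the policy that steers toward $j$ in the cells of the proper ancestors of $j$, plays $\psi_k(x)$ in $S_j$, and plays $+1$ elsewhere. From any state, it enters $S_j$ within the next $2K$ transitions, provided that each transition lands in its intended cell. By Lemma~\ref{lem:cells}, this has probability at least $1-2K\eta\ge1/2$. We have $K\le\Cp/\log2$ and $H\ge3\Cp\ge2K+2$. So the times $1,\dots,H-2$ contain $\lfloor(H-2)/(2K)\rfloor\ge H/(8K)$ disjoint blocks of length $2K$. The policy thus gains $\Delta$ at least $H/(16K)$ times per episode in expectation.

The learner gains at most $\Delta$ per visit to $S_j$. By Lemma~\ref{lem:visits},
\begin{equation}\label{eq:final}
\frac1{NG}\sum_{j,k}\Exp_{j,k}[\Reg]\ge\Delta\Big(\frac{HT}{16K}-\frac{HT}{32K}\Big)\ge\frac{\epsilon HT}{480K}.
\end{equation}
By \eqref{eq:N}, $N\ge10^{10}K^4\Cp\,N_-$ for large $\Cp$. Together with \eqref{eq:params}, this gives
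\begin{equation}\label{eq:absorb}
\frac{HT}{480K\sqrt m}\ge\frac{\sqrt{NHT}}{10^5K^2}\ge\sqrt{\Cp\,N_-HT}.
\end{equation}
We always have $\epsilon\ge\min\{1,m^{-1/2}\}$, and $480K\le700\,\Cp$. The first claim now follows from \eqref{eq:final} and \eqref{eq:absorb}.

Suppose next that $HT\ge e^{\Cp}\log^2M$. Then $m\ge\log^2M\ge(1+\log G)^2$, so $\epsilon=\sqrt{(1+\log G)/m}$. Moreover $G\ge M/(2N)\ge Me^{-\Cp}$. Since $\log M\ge\Cp\ge1$,
\[
1+\log G\ge1+\log M-\Cp\ge\frac{\log M}{\Cp}.
\]
The second claim follows from \eqref{eq:final} and \eqref{eq:absorb}.
\end{proof}

\section{Upper Bound Analysis}\label{app:upper}

\subsection{Coverability Analysis (and proof of Theorem~\ref{thm:cover})}

Let $f^\star$ take its values in a compact set $\Theta$ with $\Cp(\Theta)\le\Cp$. For $0<r\le1$, call a family of distributions \emph{$(r,\Lambda)$-dominated} if there is one measure $\mu$, of mass at most one, such that
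\[
P[g]\le\Lambda\,\mu[g^{1/r}]^{\,r}\qquad\text{for every $P$ in the family and every }g\ge0 .
\]
The families below are indexed by all policies.

\begin{lemma}[Composition]\label{lem:compose}
\leavevmode
\begin{enumerate}
\item[(i)] If the laws of $x_h$ are $(r,\Lambda)$-dominated, then the laws of $z_h$ are $(r,\Lambda A^r)$-dominated.
\item[(ii)] If the laws of $z_h$ are $(r,\Lambda)$-dominated and $0<s\le1-r$, then the laws of $x_{h+1}$ are $(r+s,\ \Lambda e^{\Cp s/(1-s)})$-dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $g(x,u)\le(\sum_{u'}g(x,u')^{1/r})^r$, and take the product of $\mu$ with the uniform distribution on $\calU$.

For (ii), let $\mu$ be the dominating measure for $z_h$. Put
\[
t=r+s,\qquad \alpha=\frac1{1-s},\qquad k(z,y)=\frac{p_{f^\star(z)}(y)}{q(y)},\qquad D=e^{\alpha(\alpha-1)\Cp}.
\]
Lemma~\ref{lem:density} with exponent $\alpha-1$, combined with \eqref{eq:kkt}, gives $\int k(z,y)^\alpha\,Q(dy)\le D$ for every $z$. Define
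\[
w(y)=\frac1D\int k(z,y)^\alpha\,\mu(dz),\qquad \mu'(dy)=w(y)^{r/t}\,Q(dy).
\]
Then $0<w<\infty$ and $Q[w]\le1$. By Jensen's inequality, $\mu'$ has mass at most one.

Fix $g\ge0$ with $I:=\mu'[g^{1/t}]<\infty$. Because $\alpha(r+1-t)=1$, we can factor
\[
kg=\big(k^\alpha g^{1/t}w^{-s/t}\big)^{r}\ \big(g^{1/t}w^{r/t}\big)^{s}\ \big(k^\alpha\big)^{1-t}.
\]
The outer exponents sum to one. H\"older's inequality with respect to $Q$ gives
\[
\tilde g(z):=\calN_{f^\star(z)}[g]\le\Big(\int k(z,y)^\alpha g(y)^{1/t}w(y)^{-s/t}\,Q(dy)\Big)^{r}I^{s}D^{1-t}.
\]
By Tonelli's theorem, the $\mu$-integral of the term in parentheses is $D\,Q[g^{1/t}w^{1-s/t}]=DI$. Hence, under every policy,
\[
\Exp[g(x_{h+1})]=P_h^\pi[\tilde g]\le\Lambda\,\mu[\tilde g^{1/r}]^{\,r}\le\Lambda\,(DI)^rI^sD^{1-t}=\Lambda\,D^{1-s}I^{t}.
\]
Since $D^{1-s}=e^{\Cp s/(1-s)}$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(a)]
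Let $a=\log A$. Fix $h$ and positive weights $s_j$ that sum to one, and let $r_j=\sum_{i\ge j}s_i$. The point mass at $x_0$ is $(r_h,1)$-dominated. Apply the two parts of Lemma~\ref{lem:compose} alternately, using $s_{h-1},\dots,s_0$ in part (ii). As $r_0=1$, the laws of $z_h$ are $(1,\Lambda)$-dominated, with
\[
\log\Lambda=a\sum_{j\le h}r_j+\Cp\sum_{j<h}\frac{s_j}{1-s_j}\le\sum_{j\ge0}s_j\Big(\frac{\Cp}{1-s_j}+(j+1)a\Big).
\]
This means that $P_h^\pi\le\Lambda\mu$ for all $\pi$, which proves the first inequality.

For the second, take $s_j=(1-\zeta)\zeta^j$ with $0<\zeta<1$. Then $1-s_j\ge\zeta$ and $\sum_j(j+1)s_j=1/(1-\zeta)$. So $\Psi(\Cp,a)\le\Cp/\zeta+a/(1-\zeta)$. The infimum over $\zeta$ is $(\sqrt{\Cp}+\sqrt a)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(b)]
Let $a=\log A$. For $y>\Cp$, define $s(y)=1-\sqrt{\Cp/y}$ and $E(y)=(\sqrt y-\sqrt{\Cp})^2$. Let both functions vanish for $y\le\Cp$. Direct calculation gives
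\[
\frac{\Cp\,s(y)}{1-s(y)}=y\,s(y)-E(y).
\]
By continuity there is $L>\Cp$ with $\sum_{j\ge0}s(L-ja)=1$, and $L/a$ depends only on $\kappa$. Substituting $s_j=s(L-ja)$ into \eqref{eq:psi} gives
\begin{equation}\label{eq:dual}
\Psi(\Cp,a)\le a+L-\sum_{j\ge0}E(L-ja).
\end{equation}
Zero weights are harmless here, since we may mix in a vanishing multiple of a geometric sequence.

Let $J$ be the largest integer with $L-Ja>0$. Build a tree whose layers below the root are numbered $J,J-1,\dots,0$. Layer $j$ has $n_j=\lfloor e^{L-Ja}\rfloor A^{J-j}$ nodes. The root has $n_J\le A$ children, and every other internal node has $A$ children. Note that $\log n_j=L-ja+O(1)$.

Give the state one coordinate for each non-root node. A coordinate in layer $j$ has the threshold $t_j=\sqrt{2\log(2(J+1)n_j)}$. The cell of a non-root node $v$ consists of the states in which coordinate $v$, and no other, exceeds its threshold. All remaining states, including $x_0=0$, form the cell of the root. In the cell of an internal node, the control selects a child $v$, and the mean next state is $\sqrt{2\Cp}\,e_v$, where $e_v$ is the basis vector of $v$. In the cell of a leaf, the mean is $0$. By \eqref{eq:net}, the capacity is at most $\Cp$.

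Suppose that a node in layer $j$ is selected. By a union bound, the probability that some other coordinate exceeds its threshold is at most $\sum_in_ie^{-t_i^2/2}=1/2$. The coordinates are independent, so the next state lies in the selected cell with probability at least
\[
\tfrac12\,\Prob\big(\calN(0,1)>t_j-\sqrt{2\Cp}\big)=\exp\big(-E(L-ja)-o(a)\big).
\]
At time $J+1$ there are $n_0A$ disjoint pairs of a leaf cell and a control. Each is reached by some policy with probability at least $\exp(-\sum_jE(L-ja)-o(a))$. Taking $H=J+2$ and using \eqref{eq:dual}, we get $\log\Cover(f^\star)\ge\Psi(\Cp,a)-o(a)$. Since $\Psi(\Cp,a)\ge a$, the claim follows from this and part (a).
\end{proof}

\subsection{Regret Analysis (and proof of Theorem~\ref{thm:upper})}

By the choice of the net, some $f^\circ\in\calF$ has $\|f^\circ(z)-f^\star(z)\|_2^2\le1/(HT)$ for all $z$. For $f\in\calF$, let $g_f(z)=\TV(\calN_{f(z)},\calN_{f^\star(z)})$. Note that $\beta\ge\log T\ge1$.

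\begin{lemma}[Confidence sets]\label{lem:conf}
With probability at least $1-2/T$, the following holds for all $t<T$. We have $f^\circ\in\calF^t$, and
\[
\sum_{\tau<t}P_h^{\pi^\tau}[g_f^2]\le32\beta\qquad\text{for all $f\in\calF^t$ and all }h<H .
\]
\end{lemma}

\begin{proof}
The log likelihood ratio of $f$ against $f^\star$ is $X^t(f)=L^t(f^\star)-L^t(f)$. Let $\Hel_\tau(f)$ be the Hellinger distance between the trajectory laws of $\pi^\tau$ under $f$ and under $f^\star$. Given the past and $\pi^t$, the mean of $e^{(X^{t+1}(f)-X^t(f))/2}$ is $1-\Hel_t^2(f)$. So $\exp(X^t(f)/2+\sum_{\tau<t}\Hel_\tau^2(f))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:ville}
\frac12X^t(f)+\sum_{\tau<t}\Hel_\tau^2(f)\le\beta\qquad\text{for all $t$ and all }f\in\calF .
\end{equation}
Next, $\exp(-X^t(f^\circ)-\sum_{\tau<t}\sum_h\|(f^\circ-f^\star)(z_h^\tau)\|_2^2)$ is a martingale of mean one. So with probability at least $1-1/T$, we have $X^t(f^\circ)\ge-\log T-1\ge-2\beta$ for all $t<T$.

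Suppose that both events hold. Then $L^t(f^\circ)-L^t(f)=X^t(f)-X^t(f^\circ)\le4\beta$ for all $f\in\calF$, so $f^\circ\in\calF^t$. If $f\in\calF^t$, then $X^t(f)\ge X^t(f^\circ)-4\beta\ge-6\beta$. By \eqref{eq:ville}, $\sum_{\tau<t}\Hel_\tau^2(f)\le4\beta$.

We pass from trajectories to single steps as in \citet{foster2021}. Let $P$ and $P'$ be the laws of $z_h$ when $\pi^\tau$ is run under $f^\star$ and $f$. For the joint laws of $(z_h,x_{h+1})$, the triangle inequality gives
\[
\Hel(P\otimes\calN_{f^\star},P\otimes\calN_f)\le\Hel(P\otimes\calN_{f^\star},P'\otimes\calN_f)+\Hel(P',P)\le2\Hel_\tau(f).
\]
The square of the left side is $\int\Hel^2(\calN_{f^\star(z)},\calN_{f(z)})\,P(dz)\ge P[g_f^2]/2$. Hence $P_h^{\pi^\tau}[g_f^2]\le8\Hel_\tau^2(f)$, and summing over $\tau$ finishes the proof.
\end{proof}

\begin{lemma}[Coverability potential; after \citealp{xie2023}]\label{lem:potential}
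Let $P_0,\dots,P_{T-1}$ be distributions with $P_t\le\mu$, where $\mu$ has mass $n$. Let $g_0,\dots,g_{T-1}$ take values in $[0,1]$ and satisfy $\sum_{\tau<t}P_\tau[g_t^2]\le b$. Then
\[
\sum_{t<T}P_t[g_t]\le\sqrt{2nT}+\sqrt{2nbT\log T}.
\]
\end{lemma}

\begin{proof}
Let $\omega_t=dP_t/d\mu\in[0,1]$ and $\Omega_t=\sum_{\tau<t}\omega_\tau$. At every point, $\sum_t\omega_t\one\{\Omega_t<1\}\le2$. So the sets $\{\Omega_t<1\}$ contribute at most $\min\{2n,T\}\le\sqrt{2nT}$ in total.

Where $\Omega_t\ge1$, we have $\omega_t^2/\Omega_t\le\omega_t/\Omega_t\le2\log(\Omega_{t+1}/\Omega_t)$. These terms sum over $t$ to at most $2\log T$. By Cauchy--Schwarz,
\[
\sum_t\int_{\Omega_t\ge1}\omega_tg_t\,d\mu\le\Big(\sum_t\int_{\Omega_t\ge1}\frac{\omega_t^2}{\Omega_t}\,d\mu\Big)^{1/2}\Big(\sum_t\int\Omega_tg_t^2\,d\mu\Big)^{1/2}\le\sqrt{2n\log T}\,\sqrt{bT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
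The expected regret is the expectation of $\sum_t\big(J^{\pi^t}(c^t,f^\star)-\min_\pi J^\pi(c^t,f^\star)\big)$. Failure of the event in Lemma~\ref{lem:conf} contributes at most $2H$. We now work on that event.

For any policy, the trajectory laws under $f^\circ$ and $f^\star$ have KL divergence at most $1/(2T)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sqrt T)$. Since $f^\circ\in\calF^t$, optimism gives
\[
J^{\pi^t}(c^t,f^t)\le\min_{\pi\in\Pi}J^\pi(c^t,f^\star)+\frac H{2\sqrt T}.
\]
Coupling the trajectories under $f^\star$ and $f^t$ one step at a time gives
\[
J^{\pi^t}(c^t,f^\star)-J^{\pi^t}(c^t,f^t)\le H\sum_{h<H}P_h^{\pi^t}[g_{f^t}].
\]
For each $h$, apply Lemma~\ref{lem:potential} with $b=32\beta$. By Theorem~\ref{thm:cover}(a), we may let $n$ decrease to a value at most $N_+$. This yields
\[
\sum_tP_h^{\pi^t}[g_{f^t}]\le\sqrt{2N_+T}+8\sqrt{N_+\beta T\log T}\le10\sqrt{N_+\beta T\log T}.
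\]
Altogether,
\[
\Exp[\Reg]\le10H^2\sqrt{N_+\beta T\log T}+\frac{H\sqrt T}2+2H\le12H^2\sqrt{N_+\beta T\log T}.\qedhere
\]
\end{proof}

\section{Technical Lemmas}

Let $(Y_t)_{0\le t\le1}$ be a standard Brownian motion. A \emph{drift} is a progressively measurable process $v$ with finite energy $\mathcal E(v)=\Exp\int_0^1\|v_t\|_2^2\,dt$. Write $V=\int_0^1v_t\,dt$.

\begin{lemma}[Variational formula; \citealp{boue1998}]\label{lem:bd}
For every Lipschitz function $F$,
\[
\log\Exp\big[e^{F(Y_1)}\big]=\sup_v\Big\{\Exp[F(Y_1+V)]-\tfrac12\mathcal E(v)\Big\},
\]
where the supremum is over all drifts.
\end{lemma}

The cited result is stated for bounded $F$. The Lipschitz case follows by truncating $F$ to $[-n,n]$. Indeed, if $F$ is $L$-Lipschitz, then for $F$ and for its truncations, only drifts with $\mathcal E(v)\le4L^2$ can improve on $v=0$. On these drifts the truncation error is at most $\Exp[F(Y_1+V)^2]/n$, which tends to zero uniformly.

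\begin{proof}[Proof of Lemma~\ref{lem:density}]
The case $s=0$ is trivial, so let $s\ne0$. Define
\[
F(z)=\log\frac{q(\theta+z)}{p_\theta(\theta+z)}=\log\int\exp\Big(\langle z,\theta'-\theta\rangle-\tfrac12\|\theta'-\theta\|_2^2\Big)\,\nu(d\theta').
\]
This function is convex and Lipschitz. It satisfies $\Exp[e^{F(Y_1)}]=1$ and $\Exp[F(Y_1)]=-\KL(\calN_\theta\|Q)$. By Lemma~\ref{lem:bd},
\begin{equation}\label{eq:zero}
\Exp[F(Y_1+V)]-\tfrac12\mathcal E(v)\le0\qquad\text{for every drift }v .
\end{equation}
Apply the same lemma to $-sF$, writing the drift as $-sv$:
\begin{equation}\label{eq:scaled}
\log\Exp\big[e^{-sF(Y_1)}\big]=\sup_v\Big\{\Exp[-sF(Y_1-sV)]-\tfrac{s^2}2\mathcal E(v)\Big\}.
\end{equation}
Convexity gives
\[
-sF(Y_1-sV)\le s^2F(Y_1+V)-s(1+s)F(Y_1).
\]
For $s>0$, this follows from $Y_1=\frac1{1+s}(Y_1-sV)+\frac s{1+s}(Y_1+V)$. For $-1\le s<0$, it follows from $Y_1-sV=(1+s)Y_1+(-s)(Y_1+V)$. Substituting into \eqref{eq:scaled} and using \eqref{eq:zero}, we obtain
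\[
\log\Exp\big[e^{-sF(Y_1)}\big]\le s(1+s)\,\KL(\calN_\theta\|Q).\qedhere
\]
\end{proof}

\end{document}
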